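# Signed Bagging: Transferring Any Density Estimator to Local Treatment Effects with Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument identifies the outcome distribution of compliers but not who they are, so methods designed for a random sample cannot be run on them. Estimators for compliers have therefore been derived one at a time. In this work, we give one construction, *signed bagging*, that transfers all such methods. From any density estimator it builds an estimator on $n$ subjects whose $L^2$ or Kullback–Leibler risk is at most that of the original on a sample of true compliers of expected size $n/\Lambda$. Here $\Lambda$ is an explicit variance ratio, and no smaller constant works. The inequality holds in finite samples and needs no smoothness, density model or stability. Allowing $\Lambda=\infty$, we determine up to constants how many compliers a study is worth at each data-generating law; the answer ranges from order $\sqrt n$ to order $n$. In particular, every class learnable in total variation or Hellinger distance from $k$ draws is learnable from $O(k^2/c^2)$ subjects, where $c$ is the share of compliers. A debiased version handles an unknown propensity. The guarantees are statistical, and the construction takes exponential time in general.

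## 1 Introduction

Investigators can often randomize the offer of a treatment but not its uptake. The offer $Z$ then serves as an instrumental variable (IV) for the treatment $X$. A standard example is eligibility for a 401(k) plan, used to study how participation affects assets $Y$ given covariates $W$. If nobody acts against the offer, the distribution of each potential outcome is identified among *compliers*, the subjects who take the treatment exactly when it is offered [9, 10].

This distribution is a difference of two observed measures, and the compliers are not labeled in the data. Abadie [1] showed that averages over compliers can still be computed, using a weight $\kappa$ that is sometimes negative. This covers estimators built from sample moments. Jung, Tian and Bareinboim [11] developed two such estimators of the complier density, one by kernel smoothing and one by projection onto a parametric model, and made both robust to errors in nuisance functions.

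Many density estimators are not of this form. Examples are shape-constrained likelihood, Bayesian mixtures and neural generative models. Negative weights can make them meaningless: the weighted likelihood $\sum_i\kappa_i\log f(Y_i)$ is unbounded once $f$ can approach zero at a negatively weighted point alone. This raises a general question. *Which methods can be carried over to compliers, and how many true compliers is an IV study worth?*

In this paper, our goal is to answer this question without looking inside the method. We average the method over all subsamples, as in bagging, but with inclusion "probabilities" $\rho\kappa_i$ that may be negative. The resulting weights are exponentially large in total. Nevertheless, below an explicit threshold on $\rho$, the average has the same mean as the method run on true compliers, and no larger variance.

The result is simplest when $Z$ is a fair coin. Suppose that, given $(W,X,Y)$, a subject is a complier with probability at least $\rho$. Then, for squared-error estimation of any target, *not knowing who complies is no worse than being told and then losing each complier with probability $1-\rho$*.

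We prove this transfer principle and extend it to the Kullback–Leibler (KL) divergence and to metric losses (Sec. 3). We show that the exchange rate between subjects and compliers is optimal, and that it cannot be obtained by simulating compliers (Sec. 4). We then give a debiased version (Sec. 5).

### 1.1 Related work

**Estimation for compliers.** Weighting identities are available for moments [1] and for rank statistics of fixed order [16], and doubly robust versions are studied in [20]. Complier densities are estimated in [10, 6, 11]. Each of these works analyzes particular estimators. For means, a familiar rule says that noncompliance multiplies the required sample size by $1/c^2$ [8]. We are not aware of an earlier risk comparison that covers arbitrary procedures. Our results show when that rule extends to them and when it fails.

**Debiased density estimation.** Double machine learning (DML) [7] has been applied to counterfactual densities without unmeasured confounding [12, 14] and to complier densities [11]. Sec. 5 uses the score of [11].

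**Signed weights.** Bagging is due to Breiman [5]. Signed weights are used to invert noise in learning with noisy labels [17], population recovery [18] and quantum error mitigation [21]. Inverting many coordinates at once typically incurs an exponential variance. We identify a condition under which the variance does not grow at all. The proof uses the classical fact that $L^2$ contractions tensorize; see, e.g., [23].

**Comparison of experiments.** One experiment can be more informative than another without being able to simulate it in Blackwell's sense [3]. The "less noisy" order of channels is an example [13]. Makur and Polyanskiy [15] characterize that order by $\chi^2$ domination, and their passage from $\chi^2$ to KL suggested our treatment of KL risk. The enumeration of subsamples in Thm. 3(b) is a standard device in robust learning; see, e.g., [2].

## 2 Transfer to compliers – Problem setup

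**IV model.** A subject has covariates $W$, a binary instrument $Z$, binary potential treatments $X_0,X_1$, and potential outcomes $Y_0,Y_1$ in a bounded Euclidean set $\mathcal Y$. Given $(W,X_0,X_1)$, each potential outcome has a Lebesgue density. We observe $n$ independent records $(W,Z,X,Y)$, where $X=X_Z$ and $Y=Y_X$.

**Assumption 1 (Instrument).** *$Z$ is independent of $(X_0,X_1,Y_0,Y_1)$ given $W$. Moreover $X_1\ge X_0$, and $c\equiv P(X_1>X_0)>0$.*

**Assumption 2 (Overlap).** *$\pi_z(w)\equiv P(Z=z\mid W=w)\ge\alpha>0$ for $z=0,1$.*

Until Sec. 5, the propensity $\pi$ is known, as it is when the offer is randomized. The target $\psi$ is the density of $Y_1$ among compliers. The case of $Y_0$ follows by relabeling $Z$ and $X$.

Let $\theta_z(y|w)$ be the joint density of $(X=1,Y=y)$ given $Z=z$ and $W=w$. Define
$$\kappa\equiv\frac{X(2Z-1)}{\pi_Z(W)},\qquad \sigma^2(y)\equiv\frac1{c^2}\,\mathbb E\left[\frac{\theta_1(y|W)}{\pi_1(W)}+\frac{\theta_0(y|W)}{\pi_0(W)}\right].\tag{1}$$
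For a measure or density $q$, we write $q(g)$ for the integral of $g$ and $q(S)$ for the mass of a set $S$.

**Lemma 1 (Moments of the weight; cf. [1]).** *For bounded $g$, $\mathbb E[\kappa g(Y)]=c\,\psi(g)$ and $\mathbb E[\kappa^2g(Y)]=c^2\int g\sigma^2$. Moreover,*
$$\frac{\psi(y)}{1-\alpha}\le\sigma^2(y)\le\frac{2\,\mathbb E\,\theta_1(y|W)}{\alpha c^2}.$$

**Oracle sample.** Given a tuning constant $\rho\in(0,1/c]$, put $m\equiv\rho cn$. The *oracle sample* $\mathcal O$ consists of $N$ independent draws from $\psi$, where $N\sim\mathrm{Bin}(n,m/n)$. A *statistic* $T$ is a measurable function of a finite, possibly empty, sequence of outcomes. It may be an arbitrary algorithm.

**Variance ratio and defect.** Let $\Lambda\in[1,\infty]$ be the least constant with $\sigma^2\le\Lambda\psi$ almost everywhere. It is finite, for instance, if the observed densities are bounded and $\psi$ is bounded away from zero. Define the *defect*
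$$\Delta_n(m)\equiv m\int\Big(\frac mn\,\sigma^2(y)-\psi(y)\Big)_+dy.\tag{2}$$
The defect vanishes exactly when $m\le n/\Lambda$. By Lemma 1, it never exceeds $2n\rho^2/\alpha$.

All proofs are given in the Appendix.

## 3 Signed-bagging approach

**Definition 1 (Signed bag).** *Given real weights $\omega_1,\dots,\omega_n$, the signed bag of a vector-valued statistic $T$ is*
$$T^\omega\equiv\sum_{S\subseteq\{1,\dots,n\}}w_S\,T(Y_S),\qquad w_S\equiv\prod_{i\in S}\omega_i\prod_{i\notin S}(1-\omega_i),\tag{3}$$
*where $Y_S=(Y_i)_{i\in S}$. Unless stated otherwise, $\omega_i=\rho\kappa_i$.*

The $w_S$ sum to one, and computing them does not require knowing $c$. Ordinary bagging needs $\omega(1-\omega)\ge0$. Our main result says that it is enough for this to hold on average given the outcome.

**Theorem 1 (Transfer principle).** *Let $(\omega_i,Y_i)$ be i.i.d., with $\omega_i$ bounded and $Y_i$ in any measurable space. Suppose $q(\cdot)\equiv\mathbb E[\omega\,\mathbb 1\{Y\in\cdot\}]$ is a nonnegative measure of total mass $|q|\in(0,1]$. Let $\mathcal O$ consist of $\mathrm{Bin}(n,|q|)$ independent draws from $q/|q|$, and put*
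$$\Delta\equiv n\,\mathbb E\big[(\mathbb E[\omega^2-\omega\mid Y])_+\big].$$
*Let $T$ take values in a separable Hilbert space, and let $t$ be any point of that space.*

*(a) If $\Delta=0$, then*
$$\mathbb E\|T^\omega-t\|^2\le\mathbb E\|T(\mathcal O)-t\|^2.$$

*(b) If $T$ takes values in a ball of radius $M$, then $\mathbb E\,T^\omega=\mathbb E\,T(\mathcal O)$ and*
$$\mathbb E\|T^\omega-t\|^2\le\mathbb E\|T(\mathcal O)-t\|^2+M^2(e^{4\Delta}-1).$$

*For $\omega=\rho\kappa$, $\mathcal O$ is the oracle sample and $\Delta=\Delta_n(m)$.*

The theorem also covers procedures that use covariates and both treatment arms. Replace $Y$ by $(W,X,Y)$, and replace $\kappa$ by Abadie's weight $1-X(1-Z)/\pi_0-(1-X)Z/\pi_1$. The conditional mean of this weight given $(W,X,Y)$ is the conditional probability of being a complier [1]. Hence $\mathcal O$ is a randomized trial on compliers only. When $\pi\equiv1/2$ the weight is $\pm1$, and part (a) gives the statement in Sec. 1.

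### 3.1 Density estimation

A signed bag of densities need not be a density, and KL is not a squared norm. Both difficulties are resolved by bagging a suitable transform of $T$. For KL the resulting estimator is
$$\hat\psi(y)\propto\exp\sum_{S,S'}w_Sw_{S'}\,H\big(T(Y_S)(y),\,T(Y_{S'})(y)\big),\tag{4}$$
where $H(a,b)\equiv\int_0^1\log(ua+(1-u)b)\,du$.

**Theorem 2 (Transfer of any density estimator).** *Suppose $m\le n/\Lambda$, and let $T$ be any density estimator. For each loss $L$ below, there is a density estimator $\hat\psi$, computed from $T$, $\rho$, $\pi$ and the $n$ records, such that*
$$\mathbb E\,L(\psi,\hat\psi)\le C_L\,\mathbb E\,L(\psi,T(\mathcal O)).$$

| Loss $L(\psi,f)$ | Proviso | $C_L$ |
|---|---|---|
| $\int(\psi-f)^2$ | $\psi$ and the outputs of $T$ are in $L^2$ | 1 |
| $\int\psi\log(\psi/f)$ | the outputs of $T$ are strictly positive | 1 |
| $\int(\sqrt\psi-\sqrt f)^2$ | none | 2, or 1 if $\int\hat\psi\le1$ is allowed |
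| $\int\lvert\psi-f\rvert$ | none | 4 |

The same $\hat\psi$ satisfies the inequality at every law with $\rho c\,\sigma^2\le\psi$. Thus every adaptive rate and every oracle inequality that $T$ satisfies in expected loss passes to $\hat\psi$ on this set of laws.

If $T$ tolerates a little contamination, a linear exchange rate is available with no condition on $\psi$.

**Corollary 1 (Robust estimators).** *Let $\rho\le\alpha/5$ and $\omega=\rho\kappa+2\rho^2\kappa^2$. Then the inequalities of Thm. 2 hold at every law, with $\mathcal O$ replaced by a sample of expected size at least $\rho cn$ from $(1-\eta)\psi+\eta g$. Here $g$ is a density and $\eta\le4\rho/(\alpha c)$.*

### 3.2 Arbitrary laws and metrics

We now allow $\Lambda=\infty$ and make no robustness assumption on $T$. Let the target $\vartheta$ lie in a separable metric space $(\Theta,d)$. The metric has *negative type* if $e^{-d/r}$ is a positive semidefinite kernel for every $r>0$. This holds for the total variation, Hellinger and $L^2$ distances [19]. It also holds for the discrete metric, which covers all testing problems.

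**Theorem 3 (Transfer under a small defect).** *Let $\delta\le1/100$. Suppose that $\Delta_n(m)\le\delta$ and that $d(T(\mathcal O),\vartheta)\le\varepsilon$ with probability at least $1-\delta$.*

*(a) If $d$ has negative type, some estimator based on $n$ subjects is within $\varepsilon/\delta$ of $\vartheta$ with probability at least $1-26\delta$.*

*(b) Let $d$ be any metric, $\rho\le\alpha$, and $J\ge8(n\rho/\delta+\log(1/\delta))$ an integer. Some estimator based on $(J+1)n$ subjects is within $3\varepsilon$ of $\vartheta$ with probability at least $1-3\delta$.*

*Both estimators depend on the law only through $\pi$.*

The choice $\rho=\sqrt{\alpha\delta/(2n)}$ makes the defect at most $\delta$ at every law. This gives the following.

**Corollary 2 (Whatever is learnable is learnable with an instrument).** *Fix $\alpha$ and $\delta\le1/100$. Suppose that $k\ge1$ draws suffice to estimate $\vartheta(\psi)$ within $\varepsilon$ with probability $1-\delta/2$, for every $\psi$ in some class. Consider all IV models with $\psi$ in that class and $c\ge c_0$. Uniformly over these models, $O(k^2/c_0^2)$ subjects give the conclusion of Thm. 3(a), and $O(k^3/c_0^3)$ subjects give that of Thm. 3(b).*

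## 4 Optimality of the exchange rate

We first show that $\Lambda$ is the exact constant in Thm. 1(a).

**Theorem 4 (The constant $\Lambda$ is sharp).** *Suppose $\theta_0\le(1-\gamma)\theta_1$ for some $\gamma>0$, and let $0<\lambda<\Lambda$. There is a family of IV models $\{P_t:|t|\le t_0\}$, with $P_0=P$ and with $\pi$ and $c$ fixed, that has the following property. For all large $n$, some estimator of $t$ from $\lfloor n/\lambda\rfloor$ complier draws has smaller maximal mean squared error than every estimator from $n$ subjects.*

We next show that the defect is the right quantity at each law.

**Theorem 5 (The defect is necessary).** *Suppose $P(X=0\mid Z=0,W)\ge\alpha$. Let $m\ge1$ and $\delta\in(0,1]$ satisfy $\Delta_n(m)\ge\delta$. Then there is an IV model $P'$, with the same $\pi$ and with complier density $\psi'$, such that:*

1. *every test of $P$ against $P'$ based on $n$ subjects has error probabilities summing to at least $0.85$;*
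2. *$\int(\sqrt\psi-\sqrt{\psi'})^2\ge\alpha^2\delta/(1296\,m)$, so $O(m/(\alpha^2\delta))$ complier draws distinguish the two;*
3. *for every $\rho\le\alpha$, the defect under $P'$ is at most the defect under $P$.*

Fix a small $\delta$ and let $m^*$ solve $\Delta_n(m^*)=\delta$. By Lemma 1, $1\le m^*\le n$ for large $n$. Thm. 3(a) transfers every procedure for a metric of negative type at oracle size $m^*$. Thm. 5 shows that at a constant multiple of $m^*$, even a test of two simple hypotheses cannot be transferred. In this sense the study is worth $m^*$ compliers. For a fixed law, Eq. (2) gives the following values.

| Complier density | $m^*$ |
|---|---|
| $\Lambda<\infty$ | $(1+o(1))\,n/\Lambda$ |
| $\psi(y)\asymp y^s$ and $\sigma^2\asymp1$ on $[0,1]$, with $s>0$ | $\asymp n^{(s+1)/(2s+1)}$ |
| $\psi=0$ on a set where always-takers have mass | $\asymp\sqrt n$ |

One might hope to obtain the transfer by generating synthetic compliers and running $T$ on them. Without further assumptions this is impossible.

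**Proposition 1 (Compliers cannot be simulated).** *There is a class of IV models with $c=1/3$, $\pi\equiv1/2$ and $\Lambda\le30$ with the following property. For every $n$ and every randomized map from $n$ records to one point of $\mathcal Y$, the supremum over the class of the total variation distance between the law of that point and $\psi$ is at least $1/8$.*

In this class, $n$ subjects are as good as $n/30$ compliers for $L^2$ and KL estimation, yet they cannot produce a single complier.

**Computation.** Eq. (3) has exponentially many terms. No polynomial-time transfer achieves Corol. 2 in general, unless parity with noise [4] can be learned in polynomial time.

To see this, let compliers, always-takers and never-takers have equal shares. Let outcomes be pairs $(a,b)\in\{0,1\}^k\times\{0,1\}$, coded as disjoint intervals. Make all outcomes uniform, except that treated compliers are uniform on $\{b=\langle a,s\rangle \bmod 2\}$. Gaussian elimination finds $s$ from $O(k)$ compliers. The records with $Z=X=1$ are parity examples with noise rate $1/4$, and the remaining records do not depend on $s$.

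## 5 Debiased approach for an unknown propensity

Let $\hat\pi_z\ge\alpha$, with $\hat\pi_0+\hat\pi_1=1$, and sub-probability densities $\hat\theta_z(\cdot|w)$ be fitted on an independent sample. We condition on that sample. The score of [11] assigns to each subject the signed measure
$$\hat\xi(g)\equiv\frac{2Z-1}{\hat\pi_Z(W)}\big\{Xg(Y)-\hat\theta_Z(g|W)\big\}+\hat\theta_1(g|W)-\hat\theta_0(g|W).\tag{5}$$

**Definition 2 (Debiased signed bag).** *Add a blank symbol $\bot$ to $\mathcal Y$. Let $\mu_i$ be the signed measure of total mass one on $\mathcal Y\cup\{\bot\}$ that equals $\rho\hat\xi_i$ on $\mathcal Y$. For bounded $T$, let $\hat T$ be the integral of $T$ against $\mu_1\otimes\dots\otimes\mu_n$, where $T$ ignores blanks.*

We measure the nuisance errors by $R_\pi\equiv\|\hat\pi_1-\pi_1\|_{L^2(P)}$, $R_\infty\equiv\|\hat\pi_1-\pi_1\|_\infty$, and
$$R_\theta\equiv\sum_z\Big(\mathbb E\int\frac{(\hat\theta_z-\theta_z)^2}{\psi}\Big)^{1/2},\qquad R_1\equiv\sum_z\big(\mathbb E\|\hat\theta_z-\theta_z\|_{L^1(\mathcal Y)}^2\big)^{1/2}.$$

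**Theorem 6 (Debiased transfer).** *Let $T$ take values in a ball of radius $M$ in a separable Hilbert space, and let $t$ be any point of that space.*

*(a) Put $\hat\Lambda\equiv\{\sqrt\Lambda(1+R_\infty/\alpha)+R_\theta/(\alpha c)\}^2$. If $r\equiv m\hat\Lambda/n<1$, then*
$$\mathbb E\|\hat T-t\|^2\le\exp\left\{\frac{m\,R_\pi^2R_\theta^2}{\alpha^2c^2(1-r)^2}\right\}\mathbb E\|T(\mathcal O)-t\|^2.$$
*The inequalities of Thm. 2 hold with the same extra factor if the outputs of $T$ lie between two positive constants.*

*(b) Put $B\equiv n\rho R_\pi R_1/\alpha$. If $\rho\le1/2$, then at every law*
$$\mathbb E\|\hat T-t\|^2\le e^{2B}\Big\{\mathbb E\|T(\mathcal O)-t\|^2+M^2\big(e^{4B+36n\rho^2/\alpha^2}-1\big)\Big\}.$$

**Corollary 3 (Debiasedness).** *Fix a law with $\Lambda<\infty$, and let $m=r_0n/\Lambda$ for a fixed $r_0<1$. Suppose $R_\infty+R_\theta=o_P(1)$ and $R_\pi R_\theta=o_P(n^{-1/2})$. Then the extra factor in Thm. 6(a) is $1+o_P(1)$, simultaneously for all $T$.*

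Thus the product rate that DML requires for a single mean suffices for every procedure, and the sharp constant is retained.

## 6 Conclusion

We have shown that signed bagging transfers an arbitrary estimator to compliers (Thms. 1–3), that its exchange rate is optimal (Thms. 4 and 5), and that it can be debiased (Thm. 6). Three limitations remain. The construction is not computationally efficient. The linear exchange rate requires either a known bound on $c\sigma^2/\psi$, in order to choose $\rho$, or an estimator that tolerates contamination. For metrics that are not of negative type, we prove a polynomial overhead but do not determine the optimal one.

# Appendix

## A IV identities

By Assumption 1, $\theta_0(\cdot|w)$ is the joint density of $Y_1$ and the event of being an always-taker, given $W=w$. Likewise, $\theta_1-\theta_0$ is the joint density of $Y_1$ and the event of being a complier. Hence
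$$0\le\theta_0\le\theta_1,\qquad c\,\psi(y)=\mathbb E[\theta_1(y|W)-\theta_0(y|W)].\tag{A.1}$$
Conversely, consider any pair $0\le\theta_0'\le\theta_1'$ with the same total masses as $\theta_0,\theta_1$ at each $w$. It arises from an IV model, obtained by redefining $Y_1$ for always-takers and compliers. This leaves $\pi$, $c$ and the law of the untreated records unchanged.

**Proof of Lemma 1.** Conditioning on $(W,Z)$ gives
$$\mathbb E[\kappa g(Y)]=\mathbb E[\theta_1(g|W)-\theta_0(g|W)],\qquad\mathbb E[\kappa^2g(Y)]=\mathbb E\sum_z\theta_z(g|W)/\pi_z(W).$$
The identities follow from (A.1) and (1). The bounds follow from (A.1), $\alpha\le\pi_z\le1-\alpha$ and $c\le1$. ∎

## B Proofs

**Notations.** For a function $g$ on $\mathcal Y\cup\{\bot\}$, put $Dg(y)\equiv g(y)-g(\bot)$. Let $Q$ be the probability measure that equals $q$ on $\mathcal Y$ and puts its remaining mass on $\bot$. Deleting the blanks from $n$ independent draws from $Q$ yields $\mathcal O$.

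Let $\xi_1,\dots,\xi_n$ be i.i.d. random signed measures on $\mathcal Y$ of bounded total variation. Put $A_ig\equiv g(\bot)+\xi_i(Dg)$. On functions of $n$ variables, $A_i$ and $D_i$ act on the $i$th variable. Operators acting on different variables commute, and each $A_i$ preserves constants.

With blanks ignored, $A_1\cdots A_nT$ equals $T^\omega$ when $\xi_i(g)=\omega_ig(Y_i)$. It equals $\hat T$ when $\xi_i=\rho\hat\xi_i$. Expanding both squares around $g(\bot)$ gives
$$\mathbb E\|A_1g\|^2-Q(\|g\|^2)=2\big\langle g(\bot),(\mathbb E\xi_1-q)(Dg)\big\rangle+\mathbb E\|\xi_1(Dg)\|^2-q(\|Dg\|^2).\tag{B.1}$$

**Lemma S.1 (Tensorization).** *Let $a\ge1$, and let $\zeta$ be a finite nonnegative measure on $\mathcal Y$ of mass $|\zeta|$. Suppose that, for all bounded real $g$,*
$$\mathbb E(A_1g)^2\le a\,Q(g^2)+\zeta((Dg)^2).\tag{B.2}$$
*If $T$ takes values in a ball of radius $M$ in a separable Hilbert space, then*
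$$\mathbb E\|A_1\cdots A_nT-t\|^2\le a^n\big\{\mathbb E\|T(\mathcal O)-t\|^2+M^2(e^{4n|\zeta|}-1)\big\}.$$

*Proof.* Summing over an orthonormal basis extends (B.2) to Hilbert-valued $g$. Put $F=T-t$. Condition on $\xi_2,\dots,\xi_n$ and apply (B.2) to $g=A_2\cdots A_nF$, viewed as a function of the first variable. By Fubini's theorem,
$$\mathbb E\|A_1\cdots A_nF\|^2\le a\int\mathbb E\|A_2\cdots A_nF\|^2\,dQ+\int\mathbb E\|A_2\cdots A_nD_1F\|^2\,d\zeta.$$
Repeating this in each variable gives
$$\mathbb E\|A_1\cdots A_nF\|^2\le\sum_{S\subseteq\{1,\dots,n\}}a^{n-|S|}\int\Big\|\Big(\prod_{i\in S}D_i\Big)F\Big\|^2\,d\zeta^{\otimes S}\,dQ^{\otimes S^c}.$$
The term $S=\emptyset$ equals $a^n\mathbb E\|T(\mathcal O)-t\|^2$. For $S\ne\emptyset$, the differences annihilate constants, so the integrand is at most $4^{|S|}M^2$. These terms sum to at most $a^nM^2\{(1+4|\zeta|)^n-1\}$. ∎

### B.1 Proofs for Sec. 3

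**Proof of Theorem 1.** Here $\mathbb E\xi_1=q$, so $\mathbb EA_1g=Q(g)$. By independence, $\mathbb ET^\omega=\mathbb ET(\mathcal O)$ for bounded $T$.

The right side of (B.1) equals $\mathbb E[(\omega^2-\omega)\|Dg(Y)\|^2]$. Thus (B.2) holds with $a=1$ and with $\zeta$ equal to the positive part of the measure $\mathbb E[(\omega^2-\omega)\mathbb 1\{Y\in\cdot\}]$. Since $n|\zeta|=\Delta$, Lemma S.1 proves (b).

Now let $\Delta=0$. Then $\mathbb E[\omega^2\mathbb 1\{Y\in\cdot\}]\le q$ as measures. Hence (B.1) remains valid, with a nonpositive right side, for every $g$ with $Q(\|g\|^2)<\infty$. It follows that $\mathbb E\|A_1g\|^2\le Q(\|g\|^2)$ for all measurable $g$. Each $A_i$ is a finite sum, so the iteration in Lemma S.1 applies without boundedness. This proves (a).

For $\omega=\rho\kappa$, Lemma 1 shows that $q$ has density $\frac mn\psi$ and that $\zeta$ has density $\frac mn(\frac mn\sigma^2-\psi)_+$. ∎

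The next lemma writes the KL loss as a squared norm. The feature map depends on the unknown truth, but the estimator it leads to does not. For $p\ge0$ and $a>0$, put
$$\ell(p,a)\equiv p\log\frac pa-p+a,\qquad\phi_p(a)\equiv\Big(s\mapsto\sqrt{\frac s{p+s}}\;\frac{p-a}{a+s}\Big)\in L^2(0,\infty).$$

**Lemma S.2 (KL as a squared norm).** *We have $\|\phi_p(a)\|^2=\ell(p,a)$. Let $w$ be a finite signed measure of mass one on a compact subset of $(0,\infty)$, and put $\hat a\equiv\exp\iint H\,dw\,dw$. Then*
$$\ell(p,\hat a)\le\Big\|\int\phi_p\,dw\Big\|^2\quad\text{for all }p\ge0.$$

*Proof.* The inner product $k_p(a,b)\equiv\langle\phi_p(a),\phi_p(b)\rangle$ is the integral over $s>0$ of
$$s\left\{\frac{p+s}{(a+s)(b+s)}-\frac1{a+s}-\frac1{b+s}+\frac1{p+s}\right\}.$$
The derivative of this expression in $p$ is $s/((a+s)(b+s))-s/(p+s)^2$. It is $O(s^{-2})$ as $s\to\infty$, locally uniformly in $a,b,p>0$, so we may differentiate under the integral.

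Partial fractions give, as $K\to\infty$,
$$\int_0^K\frac{s\,ds}{(a+s)(b+s)}=\log K-1-H(a,b)+o(1).$$
Since $H(p,p)=\log p$, we obtain $\partial_pk_p(a,b)=\log p-H(a,b)$. Taking $b=a$ and using $k_a(a,a)=0$ gives $k_p(a,a)=\ell(p,a)$.

Now put $G(p)\equiv\|\int\phi_p\,dw\|^2=\iint k_p\,dw\,dw$. Because $w$ has mass one,
$$G'(p)=\log p-\log\hat a=\partial_p\ell(p,\hat a).$$
Hence $G(p)=\ell(p,\hat a)+G(\hat a)\ge\ell(p,\hat a)$ for $p>0$. Both claims extend to $p=0$ by dominated convergence. ∎

**Proof of Theorem 2.** The defect is zero, so Thm. 1(a) applies to every transform of $T$.

*$L^2$ loss.* Project $T^\omega$ onto the densities in $L^2(\mathcal Y)$. This set is closed and convex and contains $\psi$, so the projection does not increase the error.

*KL loss.* Let $f(y)$ be the right side of (4) before normalization. Fix $y$. Apply Lemma S.2 with $p=\psi(y)$, and then Thm. 1(a) to the statistic $\phi_p(T(\cdot)(y))$ with $t=0$. This gives
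$$\mathbb E\,\ell(\psi(y),f(y))\le\mathbb E\,\ell\big(\psi(y),T(\mathcal O)(y)\big).$$
The integral of the right side over $y$ is the KL risk of $T$.

Lemma S.2 with $p=0$ gives $f\le(\sum_S|w_S|\sqrt{T(Y_S)})^2$. Therefore $I\equiv\int f$ lies in $(0,\infty)$. For $\hat\psi=f/I$, the inequality $\log I\le I-1$ yields $\int\psi\log(\psi/\hat\psi)\le\int\ell(\psi,f)$. Taking expectations completes this case.

*Hellinger loss.* Let $v$ be the projection of $(\sqrt T)^\omega$ onto the closed convex set $\{v\ge0,\|v\|_2\le1\}$, which contains $\sqrt\psi$. Then $v^2$ attains the constant 1.

Let $\varphi\le\pi/2$ be the angle between $v$ and $\sqrt\psi$. Then
$$\big\|v/\|v\|-\sqrt\psi\big\|^2=2(1-\cos\varphi)\le2\sin^2\varphi\le2\|v-\sqrt\psi\|^2.$$
So the density $v^2/\|v\|^2$ attains the constant 2. If $v=0$, any density satisfies the same bound.

*$L^1$ loss.* Put $\Phi f(y,u)\equiv\mathbb 1\{0<u<f(y)\}$, so that $\|\Phi f-\Phi\psi\|_2^2=\|f-\psi\|_1$. Let $v=(\Phi T)^\omega$ and $h(x)\equiv x^2/(x^2+(1-x)^2)$. For $b\in\{0,1\}$ and all real $x$, we have $|h(x)-b|\le2(x-b)^2$.

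Hence $f(y)\equiv\int_0^\infty h(v(y,u))\,du$ satisfies $\|f-\psi\|_1\le2\|v-\Phi\psi\|_2^2$. Normalizing $f$, or taking any density if $f=0$, at most doubles the error. ∎

**Proof of Corollary 1.** Since $|\rho\kappa|\le1/5$, we have $\omega^2=\rho^2\kappa^2(1+2\rho\kappa)^2\le2\rho^2\kappa^2$. Thus $\mathbb E[\omega-\omega^2\mid Y]\ge\rho\,\mathbb E[\kappa\mid Y]\ge0$ by Lemma 1, and $\Delta=0$.

The measure $q$ has density $\rho c\psi+2\rho^2c^2\sigma^2$, and its mass is less than one. Its second component has mass at most $4\rho^2/\alpha$, which gives the bound on $\eta$. The proof of Thm. 2 applies to any fixed target density, whichever law generates $\mathcal O$. ∎

**Proof of Theorem 3.** Note that $e^{4\delta}-1\le4.1\delta$.

(a) By negative type, there is a continuous map $\Phi$ from $\Theta$ to the unit sphere of a separable Hilbert space with
$$\|\Phi a-\Phi b\|^2=2\big(1-e^{-\delta d(a,b)/\varepsilon}\big).$$
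The hypothesis on $T$ gives $\mathbb E\|\Phi T(\mathcal O)-\Phi\vartheta\|^2\le4\delta$. By Thm. 1(b), $v=(\Phi T)^\omega$ satisfies $\mathbb E\|v-\Phi\vartheta\|^2\le8.1\delta$. By Markov's inequality, $\|v-\Phi\vartheta\|<0.56$ with probability at least $1-26\delta$.

Fix a dense sequence in $\Theta$. Output its first point $a$ with $\|\Phi a-v\|<0.56$, or a default if there is none. On the event above, such a point exists, and $\|\Phi a-\Phi\vartheta\|^2<1.12^2<2(1-e^{-1})$. Hence $d(a,\vartheta)<\varepsilon/\delta$.

(b) Split the subjects into $J+1$ batches of size $n$. In the first batch, mark each subject with $Z=X=1$ independently with probability $\rho/\pi_1(W)$. The outcomes of the marked compliers have exactly the law of $\mathcal O$.

Take as candidates the values of $T$ on all subsets of the marked subjects. With probability at least $1-\delta$, some candidate is within $\varepsilon$ of $\vartheta$. By Markov's inequality, with probability at least $1-\delta$ there are at most $2^{n\rho/\delta}$ candidates.

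Condition on the first batch. Each remaining batch votes for a candidate $a$ if its signed bag of $F_a\equiv\mathbb 1\{d(T,a)\le2\varepsilon\}$ exceeds $1/2$.

- If $d(a,\vartheta)\le\varepsilon$, then $F_a(\mathcal O)=1$ with probability at least $1-\delta$.
- If $d(a,\vartheta)>3\varepsilon$, then $F_a(\mathcal O)=0$ with probability at least $1-\delta$.

In either case, Thm. 1(b) with $M=1/2$ and Markov's inequality show that a vote is wrong with probability at most $8.1\delta<1/4$. By Hoeffding's inequality, at least half of the votes are wrong with probability at most $e^{-J/8}$. The union bound over candidates is at most $2^{n\rho/\delta}e^{-J/8}\le\delta$. Output any candidate that wins a strict majority. ∎

**Proof of Corollary 2.** Let $T$ use the first $k$ draws, and return a default if $N<k$. With $\rho=\sqrt{\alpha\delta/(2n)}$, we have $\Delta_n(m)\le\delta$ and $m\ge c_0\sqrt{\alpha\delta n/2}$.

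Take the least $n$ for which this lower bound is at least $2k+8\log(2/\delta)$. Chernoff's bound gives $P(N<k)\le e^{-m/8}\le\delta/2$. Also $\rho\le\alpha$, $n=O(k^2/c_0^2)$ and $n\rho=O(k/c_0)$. Now apply Thm. 3. ∎

### B.2 Proofs for Sec. 4

**Proof of Theorem 4.** The hypothesis gives $c\psi\ge\gamma\,\mathbb E\theta_1$, so $\Lambda<\infty$ by Lemma 1. Choose $\lambda'\in(\lambda,\Lambda)$ and put $S=\{\sigma^2>\lambda'\psi\}$. Then $\int_S\sigma^2>\lambda'\psi(S)>0$.

Let $h(y)=\mathbb 1_S(y)\,\mathrm{sign}\sin(jy_1)$, where $y_1$ is the first coordinate of $y$. Let $\bar h_z(w)=\theta_z(h|w)/\theta_z(\mathcal Y|w)$, with $0/0=0$. Define
$$I\equiv\mathbb E\sum_z\frac{\theta_z((h-\bar h_z)^2|W)}{\pi_z(W)}=c^2\int_S\sigma^2-\mathbb E\sum_z\frac{\bar h_z(W)\,\theta_z(h|W)}{\pi_z(W)}.$$
As $j\to\infty$, the Riemann–Lebesgue lemma gives $\theta_z(h|w)\to0$ for each $w$. By dominated convergence, we can fix $j$ so that $I>\lambda'c^2\psi(S)$.

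Define
$$\theta_z^t\equiv\theta_z\Big\{1+t\,(2z-1)\frac{h-\bar h_z}{\pi_z}\Big\}.$$
The total masses are unchanged. For small $|t|$ we have $0\le\theta_0^t\le\theta_1^t$, because $\theta_0\le(1-\gamma)\theta_1$. By Appendix A, this defines IV models $P_t$.

The likelihood ratio of one record is affine in $t$ with a bounded score, and the Fisher information at zero is $I$. By the local asymptotic minimax theorem [22, Thm. 8.11], every sequence of estimators from $n$ subjects satisfies
$$\liminf_n\,n\sup_{|t|\le t_0}\mathbb E_t(\hat t-t)^2\ge1/I.$$

On the other hand, (A.1) gives $\psi_t(h)=\psi(h)+tI/c$. The sample mean of $h$ over $k=\lfloor n/\lambda\rfloor$ complier draws therefore yields an unbiased estimator of $t$. Its variance is at most
$$\frac{c^2\psi_t(S)}{I^2k}\le\frac{\psi_t(S)}{\psi(S)}\cdot\frac1{\lambda'Ik}.$$
Since $\lambda<\lambda'$, for small $t_0$ the limit of $n$ times the maximum of this bound is strictly below $1/I$. ∎

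**Proof of Theorem 5.** By (2), the set $\{m\sigma^2/n>\psi\}$ has $\sigma^2$-mass at least $\delta n/m^2$. Since this measure has no atoms, we can choose a subset $S$ with $\int_S\sigma^2=\delta n/(2m^2)$. Then
$$\psi(S)\le\frac{\delta}{2m}\le\frac12,\qquad b\equiv\mathbb E\,\theta_1(S|W)\ge\frac{\alpha c^2\delta n}{4m^2},$$
where the second bound uses Lemma 1.

Let $G$ be an IV model with propensity $\pi$ in which every subject is a complier. Under $G$, the pair $(W,Y_1)$ has law $P(dw)\,\theta_1(y|w)\mathbb 1_S(y)\,dy/b$. Given $W$, the outcome $Y_0$ has the law that $Y$ has under $P$ given $(W,Z=0,X=0)$.

The density of a record under $G$ with respect to $P$ is:

- $\mathbb 1_S(Y)/b$ on $\{Z=X=1\}$;
- $\theta_1(S|W)/\{b\,P(X=0\mid Z=0,W)\}$ on $\{Z=X=0\}$;
- zero elsewhere.

It is therefore at most $1/(\alpha b)$.

Put $P'=(1-\tau)P+\tau G$ with $\tau=\alpha c\sqrt\delta/(8m)$. This is an IV model with propensity $\pi$. For one record,
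$$\chi^2(P'\|P)\le\frac{\tau^2}{\alpha b}\le\frac1{16n}.$$
The total variation distance between the laws of $n$ records is thus at most $\frac12\sqrt{e^{1/16}-1}<0.15$. This proves item 1.

We have $\psi'=(1-u)\psi+ug$, where $g$ is a density supported on $S$ and $u=\tau/((1-\tau)c+\tau)$. Since $\alpha\le1/2$, we have $\tau/c\le1/(16m)$, and so $\alpha\sqrt\delta/(9m)\le u\le1/(16m)$. Hence $\psi'(S)-\psi(S)\ge u/2$ and $\psi'(S)\le1/m$. Therefore
$$\int(\sqrt\psi-\sqrt{\psi'})^2\ge\big(\sqrt{\psi'(S)}-\sqrt{\psi(S)}\big)^2\ge\frac{(u/2)^2}{4\psi'(S)}\ge\frac{\alpha^2\delta}{1296\,m}.$$
The likelihood ratio test on $k$ draws has total error at most $(\int\sqrt{\psi\psi'})^k$. This proves item 2.

Finally, if $\rho\le\alpha$, then $\omega\in[0,1]$ under $G$. So $G$ contributes a nonpositive measure to $\mathbb E_{P'}[(\omega^2-\omega)\mathbb 1\{Y\in\cdot\}]$. This proves item 3. ∎

**Proof of Proposition 1.** Take $\mathcal Y=[0,1]$, no covariates, and equal shares of compliers, always-takers and never-takers. Divide $[0,1]$ into $K$ equal cells. Given signs $s_1,\dots,s_K$, let $s(y)$ equal $s_j$ on the left half of cell $j$ and $-s_j$ on its right half.

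Let $\psi=1+s/2$, and let all other potential outcomes be uniform. Then $\sigma^2=6(2+\psi)\le30\psi$. The class consists of these models, over all $K$ and all signs.

Draw the signs independently and uniformly. Only the records with $Z=X=1$ depend on them, and their outcomes have density $1+s/4$. With probability at least $1-n^2/K$, no two outcomes fall in the same cell. In that case, the posterior probability that $s(y)=1$ is at most $5/8$ for every $y$.

Any output $\hat Y$ therefore satisfies $P(s(\hat Y)=1)\le5/8+n^2/K$, on average over the signs. A draw from $\psi$ lands in $\{s=1\}$ with probability $3/4$. Letting $K\to\infty$ completes the proof. ∎

### B.3 Proofs for Sec. 5

**Proof of Theorem 6.** We use Lemma S.1 with $\xi_i=\rho\hat\xi_i$ and $q=\rho c\psi$. Conditioning on $(W,Z)$ gives $\mathbb E\hat\xi=c\psi+b$, where
$$b=\mathbb E\sum_z(2z-1)\Big(\frac{\pi_z}{\hat\pi_z}-1\Big)(\theta_z-\hat\theta_z).$$
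By the Cauchy–Schwarz inequality,
$$|b(g)|\le\alpha^{-1}R_\pi R_\theta\,\psi(g^2)^{1/2},\qquad\|b\|_1\le\alpha^{-1}R_\pi R_1.\tag{B.3}$$

(a) Let $\xi^0$ be the score (5) with the true nuisances. Then
$$\mathbb E\,\xi^0(g)^2=c^2\int g^2\sigma^2-\mathbb E\sum_z\frac{\theta_z(g|W)^2}{\pi_z}+\mathbb E\{\theta_1(g|W)-\theta_0(g|W)\}^2.$$
Since $(x_1-x_0)^2\le x_1^2/\pi_1+x_0^2/\pi_0$, this is at most $c^2\Lambda\psi(g^2)$. Next,
$$\hat\xi(g)-\xi^0(g)=\Big(\frac{\pi_Z}{\hat\pi_Z}-1\Big)\frac{2Z-1}{\pi_Z}\{Xg(Y)-\theta_Z(g|W)\}+\sum_z(2z-1)\Big(1-\frac{\mathbb 1\{Z=z\}}{\hat\pi_z}\Big)(\hat\theta_z-\theta_z)(g|W).$$
The two terms have $L^2(P)$ norms at most $(R_\infty/\alpha)\,c\sqrt\Lambda\,\psi(g^2)^{1/2}$ and $(R_\theta/\alpha)\,\psi(g^2)^{1/2}$, respectively. Hence $\mathbb E\,\hat\xi(g)^2\le c^2\hat\Lambda\,\psi(g^2)$.

Put $\beta=R_\pi R_\theta/(\alpha c)$ and $u=\psi((Dg)^2)^{1/2}$. For real $g$, the right side of (B.1) is at most
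$$\frac mn\big\{2\beta|g(\bot)|u-(1-r)u^2\big\}\le\frac mn\cdot\frac{\beta^2g(\bot)^2}{1-r}.$$
Since $\hat\Lambda\ge1$, we have $Q(\{\bot\})=1-m/n\ge1-r$. Thus $g(\bot)^2\le Q(g^2)/(1-r)$. So (B.2) holds with $\zeta=0$ and $a=1+m\beta^2/(n(1-r)^2)$, and Lemma S.1 gives the inequality.

The proof of Thm. 2 uses only this inequality and the fact that the bag is an integral against a finite signed measure of mass one. Under the stated proviso, the transforms of $T$ used there are bounded. That proof therefore carries over.

(b) We have $2g(\bot)\,b(Dg)\le\|b\|_1g(\bot)^2+\int(Dg)^2|b|$. The total variation measure $|\hat\xi|$ has mass at most $3/\alpha$, so $\hat\xi(Dg)^2\le(3/\alpha)\,|\hat\xi|((Dg)^2)$. Also $g(\bot)^2\le2Q(g^2)$, because $\rho c\le1/2$.

By (B.1), inequality (B.2) holds with
$$a=1+2\rho\|b\|_1,\qquad\zeta=\rho|b|+\frac{3\rho^2}{\alpha}\,\mathbb E|\hat\xi|.$$
By (B.3), $a^n\le e^{2B}$ and $n|\zeta|\le B+9n\rho^2/\alpha^2$. Lemma S.1 completes the proof. ∎

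**Proof of Corollary 3.** The assumptions give $\hat\Lambda\to\Lambda$ and $r\to r_0<1$ in probability. They also give $mR_\pi^2R_\theta^2=o_P(1)$. The factor in Thm. 6(a) does not depend on $T$. ∎
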